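# Illusory Hulls via Phase Transition: The Shape Selected by the Null Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational illusory shape model of Jung and Shen is a non-convex phase-field energy with a trivial global minimum. Illusory shapes are sought by an iteration that starts from the "null hypothesis" that everything outside the inducers belongs to the shape. We identify what this iteration selects in the sharp-interface limit. It is the *illusory hull*, the union of all local minima of the underlying contour energy. We prove this for every Lipschitz configuration with a generic canyon function. In the thin-canyon limit we prove it for every smooth configuration and all but countably many contrasts in the range of the model. Both results hold in every dimension and assume nothing about the regularity or isolation of local minima. For smooth planar configurations and almost every contrast, the hull is itself the greatest local minimum. An Ehrenstein-type figure shows that the thin-canyon theorem fails for inducers with sharp corners.

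**Keywords:** Illusory Shapes · Phase Transition · Null Hypothesis · Local Minima · Viscosity Solutions

## 1 Introduction

In figures such as Kanizsa's Triangle, an observer sees a shape whose border is largely absent from the image. Several variational and PDE models reproduce this effect [3, 4]. The variational illusory contour (VIC) model of Jung and Shen [2] is particularly economical. It charges a contour for its length, at a reduced rate along the inducers. Their variational illusory shape (VIS) model [1] replaces the contour by a phase field.

In both models the global minimum is empty, and illusions are *local* minima. The energy alone therefore does not say what is seen. The prediction is whatever the algorithm returns. Jung and Shen proved that their iteration lowers the energy, gave a conditional convergence result, and observed the expected shapes numerically. The purpose of the present work is to determine the selected shape for general inducers.

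Existing theory does not answer this question. Γ-convergence [5] describes global minima. The theorem of Kohn and Sternberg [6] produces diffuse local minima near isolated sharp ones, but does not say which one an algorithm finds. Convergence to curvature flow [7, 8], including recent results with contact angles [9, 10], concerns bounded time intervals. For geodesic active contours, correctness of the long-time limit was proved for ideal edges on which the weight vanishes [11]. Here the weight is positive, and illusory edges carry no image data at all.

We show that the algorithm keeps the pixels covered by *some* local minimum of the contour energy, and only those. The closest geometric precedents are the long-time limit of mean-convex flow [12] and the trapped region in general relativity [13]. Those results rest on regularity theory. Our two selection theorems use none.

The proof compares two bounds. The maximum principle confines the output to the largest viscosity subsolution of the contour problem. Energy decay forces the output to contain every set that lies behind an energy barrier. The main step closes the gap between them: an arbitrary closed subsolution can be dilated, by off-center balls, into a set with an energy barrier. The only cost is an arbitrarily small change of the contrast or of the weight.

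Sections 2 and 3 recall the models and state the selection theorems. Sections 4 and 5 give the two bounds, and Section 6 shows that they agree. Planar shapes and examples are treated in Section 7, and limitations in Section 8.

## 2 Phase Field Model and Algorithm of Jung and Shen

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex. The configuration $Q\subset\Omega$ is the closure of a nonempty Lipschitz open set, not necessarily connected. Put $D=\Omega\setminus Q$. The VIS energy on $H^1_0(\Omega)$ is

$$
E_\epsilon[z]=\int_\Omega\Big[\frac\epsilon2|\nabla z|^2+\frac{z^2(1-z)^2}{2\epsilon}\Big]G\,dx+\lambda\int_Q\frac{z^2}{2\epsilon}\,dx .
$$

We take the canyon function $G$ from the open subset

$$
\mathcal G=\{G:\ 0<\inf G\le\sup G<8\lambda\}
$$

of the Banach space $C^1_b(\mathbb R^d)$. The computations in [1] have $0.1\le G\le1.1$ and $\lambda=1$.

Write $\mathcal L=\Delta+\nabla\log G\cdot\nabla$. A *field* is a measurable function $z:\Omega\to[0,1]$. One step of the algorithm sends $z$ to the solution $y=Tz\in H^1_0(\Omega)$ of

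$$
-\epsilon^2\mathcal Ly+\Big(1+2z^2+\frac{\lambda\chi_Q}{G}\Big)y=3z^2 .\tag{1}
$$

By [1], $Tz$ is again a field. It is continuous on $\overline\Omega$ by elliptic regularity, and we extend it by zero. The null hypothesis is $z_0=1-\chi_Q$, and $z_n=T^nz_0$.

One step corresponds to a time of order $\epsilon^2$ for curvature flow. We therefore measure the distance from the eventual output to a set $S$ by

$$
\operatorname{err}(G,S)=\lim_{j\to\infty}\ \sup\big\{\|z_n-\chi_S\|_{L^1(\Omega)}:\ \epsilon\le1/j,\ n\epsilon^2\ge j\big\}.
$$

There is no upper bound on $n$, so this also controls every limit point of the iteration. It controls the thresholded shape too, since $|\{z_n>1/2\}\triangle S|\le2\|z_n-\chi_S\|_{L^1}$.

**Lemma 1.** *(i) If $z\le z'$ are fields, then $Tz\le Tz'$. (ii) For every field $z\in H^1_0(\Omega)$,*

$$
E_\epsilon[z]-E_\epsilon[Tz]\ge\frac{\inf G}{2\epsilon}\|Tz-z\|_{L^2}^2 .
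$$

*Proof.* (i) Inserting $y'=Tz'$ in the left side of (1) gives $3z^2+(z'^2-z^2)(3-2y')\ge3z^2$. Apply the maximum principle.

(ii) This sharpens [1, Theorem 4]. Testing (1) with $G(z-y)$ gives

$$
E_\epsilon[z]-E_\epsilon[y]=\int\frac{\epsilon G}2|\nabla(z-y)|^2+\int\frac{(z-y)^2}{2\epsilon}\Big[\lambda\chi_Q+G\big(1+2z^2+4z+2y-(z+y)^2\big)\Big].
$$

Now use $(z+y)^2\le2(z+y)$. ∎

## 3 Contour Energies and the Illusory Hull

A *shape* is a set $F\subset D$ of finite perimeter in $\mathbb R^d$, considered up to null sets. We write $\partial^*F$ for its reduced boundary, $\nu_F$ for its outer normal and $F^{(1)}$ for its points of density one [14]. A *weight* is a lower semicontinuous function $G$ lying between two positive constants. Its contour energy is

$$
P_G(F)=\int_{\partial^*F}G\,d\mathcal H^{d-1}.
$$

This energy is $L^1$-lower semicontinuous, has compact sublevel sets, and satisfies

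$$
P_G(F\cup F')+P_G(F\cap F')\le P_G(F)+P_G(F').\tag{2}
$$

For a *contrast* $\kappa\in(0,1)$, let $G^\kappa$ equal $\kappa$ on $\partial Q$ and $1$ elsewhere, and put $P_\kappa=P_{G^\kappa}$. This is the VIC energy with weight $\kappa$ on real contours and weight $1$ on imaginary ones, extended to arbitrary shapes.

A shape is a *local minimum* if it minimizes the energy among all shapes in some $L^1$-neighborhood. The **illusory hull** $S_G$ is the essential union of all local minima of $P_G$. That is, it is the smallest measurable set containing each of them up to a null set. We write $S_\kappa$ for the hull of $P_\kappa$.

**Theorem 1 (Selection for a given canyon).** *For every configuration $Q$, there is a dense $G_\delta$ subset of $\mathcal G$ on which $\operatorname{err}(G,S_G)=0$.*

To reach the VIC energy, the canyon must become thin. Let $\partial Q$ be smooth, let $\ell$ be the signed distance to it (positive outside $Q$), and put $\mathbf n=\nabla\ell$ near $\partial Q$. Normalize the canyon of [1] by $\alpha+\beta=1$, so that $\kappa=\alpha$ and $\lambda>1/8$. A family $G_\sigma\in\mathcal G$ with $\kappa\le G_\sigma\le1$ is a *thin canyon of contrast $\kappa$* if the following hold as $\sigma\to0$.

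* **(C1)** $G_\sigma\to\kappa$ on $\partial Q$, and $G_\sigma\to1$ in $C^1_{\rm loc}(\mathbb R^d\setminus Q)$.
* **(C2)** For some small $\ell_0>0$ and continuous functions $m_\sigma\ge0$, uniformly on $\{0\le\ell\le\ell_0\}$,
$$|\nabla\log G_\sigma-m_\sigma(\ell)\mathbf n|\le o(1)\,(1+m_\sigma(\ell)).$$

Put $\bar\kappa=1$ if $d\le3$, and $\bar\kappa=\sqrt3/2$ if $d\ge4$. The standing assumption $\beta\ge\alpha$ of [1] means $\kappa\le1/2$, so it is covered in every dimension.

**Theorem 2 (Selection for thin canyons).** *Let $\partial Q$ be smooth. There is a countable set $\mathcal N$, depending only on $Q$, such that for every $\kappa\in(0,\bar\kappa)\setminus\mathcal N$ and every thin canyon of contrast $\kappa$,*

$$
\lim_{\sigma\to0}\operatorname{err}(G_\sigma,S_\kappa)=0 .
$$

### 3.1 The canyons of Jung and Shen are thin

Consider $G_\sigma=\kappa+(1-\kappa)g(p)$, where $p=|\nabla\chi_{Q,\sigma}|$, the mollifier is Gaussian, and $g(p)$ is $1/(1+p^2)$ or $e^{-p^2}$. Put $p_0=(2\pi)^{-1/2}\sigma^{-1}e^{-\ell^2/2\sigma^2}$. The gradient $\nabla\chi_{Q,\sigma}$ is an integral over $\partial Q$, and Laplace's method gives

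$$
\log p=\log p_0+O(\ell+\sigma),\qquad\nabla\log p=-\ell\sigma^{-2}\mathbf n+O(1)\qquad(0\le\ell\le\ell_0).
$$

Together with the Gaussian decay away from $\partial Q$, this gives (C1).

Let $h(p)=-p\frac d{dp}\log(\kappa+(1-\kappa)g(p))$, so that $\nabla\log G_\sigma=h(p)(\ell\sigma^{-2}\mathbf n+O(1))$. We claim that $h(p)=(1+o(1))h(p_0)+o(\sigma^2)$. Both values are $o(\sigma^2)$ if $\ell\ge\sqrt\sigma$, and also if $g=e^{-p^2}$ and $p_0\ge\sigma^{-1/8}$. In the remaining cases $\log(p/p_0)=O(\sqrt\sigma)$ and $d\log h/d\log p=O(\sigma^{-1/4})$, which proves the claim.

Take $m_\sigma=h(p_0)\ell\sigma^{-2}$. Then $h(p_0)\le\sigma m_\sigma$ for $\ell\ge\sigma$, while $h(p_0)\to0$ uniformly for $\ell\le\sigma$. This proves (C2).

### 3.2 Supported sets

The proofs also give a local geometric description of the hull. For $\varphi\in C^2$ put $\nu_\varphi=\nabla\varphi/|\nabla\varphi|$ and $H_\varphi=\operatorname{div}\nu_\varphi$. We say that $\varphi$ *touches* a closed set $A$ at $x\in A$ if $\varphi|_A$ has a local maximum at $x$ and $\nabla\varphi(x)\ne0$.

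For $G\in\mathcal G$, a compact set $A\subset\overline D$ is *$G$-supported* if at every touching point

$$
H_\varphi+\nu_\varphi\cdot\nabla\log G\le0.\tag{3}
$$

For smooth $\partial Q$, it is *$\kappa$-supported* if at every touching point $x$

$$
H_\varphi(x)\le0,\qquad\text{or}\qquad x\in\partial Q\ \text{ and }\ \nu_\varphi\cdot\mathbf n\le-\kappa.\tag{4}
$$

These are viscosity subsolutions of the weighted and capillary minimal surface problems; compare [15, 16].

**Lemma 2.** *(i) There are a largest $G$-supported set $A_G$ and a largest $\kappa$-supported set $A_\kappa$. If $G_j\to G$ in $\mathcal G$, then $|A_{G_j}\setminus A_G|\to0$. The sets $A_\kappa$ decrease as $\kappa$ increases, and lie in the convex hull of $Q$.*

*(ii) Up to null sets, $S_G\subset A_G$ and $S_\kappa\subset A_\kappa$.*

*Proof.* (i) Let $\varphi$ touch the closure of a union of supported sets at $x_0$. Subtracting $|x-x_0|^4$ makes the maximum strict. Then $\varphi$ touches members of the union at points tending to $x_0$, and (3) or (4) passes to the limit. This gives the largest sets.

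The same argument shows that the upper limit of the $A_{G_j}$, meaning the set of cluster points of sequences $x_j\in A_{G_j}$, is $G$-supported. So $A_{G_j}$ eventually lies in any given neighborhood of $A_G$.

Monotonicity in $\kappa$ is immediate. By (4), a point of $A_\kappa$ farthest from a given center lies on $\partial Q$. Hence every ball containing $Q$ contains $A_\kappa$.

(ii) Let $F$ be a local minimum. Suppose $\varphi$ touches $\operatorname{spt}\chi_F$ at $x_0$, with strict maximum $0$, and violates (3) or (4). Take $X=G\nu_\varphi$ in the first case. In the second take $X=\nu_\varphi$ and $G=G^\kappa$.

In a small ball $B$ about $x_0$ we have $\operatorname{div}X>0$, and $X\cdot\nu_F\le G$ on $\partial^*F$. Here we use that $\nu_F=-\mathbf n$ on $\partial^*F\cap\partial Q$. For almost every small $\eta>0$, the divergence theorem on $Z=F\cap B\cap\{\varphi>-\eta\}$ gives

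$$
0<\int_Z\operatorname{div}X\le P_G(F)-P_G(F\setminus Z).
$$

Since $|Z|\to0$ as $\eta\to0$, this contradicts local minimality. ∎

We shall show that equality holds in (ii) in the situations of Theorems 1 and 2.

## 4 Pixels Rejected by the Algorithm

The first bound holds for every canyon function and every initial field. Its traveling-profile barrier is a discrete version of the classical one [7, 8].

**Proposition 1.** *Let $G\in\mathcal G$, and let $K$ be a compact set disjoint from $A_G$. There is $j$ such that $T^nz\le\epsilon^2$ on $K$ for every field $z$, whenever $\epsilon\le1/j$ and $n\epsilon^2\ge j$.*

*Proof.* By Lemma 1 it suffices to treat $\bar z_n=T^n1$, which decreases in $n$. Below, "eventually" means "for $\epsilon\le1/j$ and $n\epsilon^2\ge j$, with some $j$". Define

$$
A^*=\bigcap_j\ \overline{\bigcup_{\epsilon\le1/j,\ n\epsilon^2\ge j}\{\bar z_n\ge1/4\}} .
$$

*Step 1: decay off $A^*$ and inside $Q$.* Let $B=B_\rho(x_0)$ be a ball that either lies in $Q$ or satisfies $\bar z_n\le1/4$ on $B$ for all $n\ge N$. Put

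$$
c_n=1+2\bar z_n^2+\lambda\chi_Q/G,\qquad\vartheta=\max\Big\{\frac34,\ \frac3{\sqrt{8(1+\lambda/\sup G)}}\Big\}<1 .
$$

In both cases $3\bar z_n\le\vartheta c_n$, and hence $-\epsilon^2\mathcal L\bar z_{n+1}+c_n(\bar z_{n+1}-\vartheta\bar z_n)\le0$ in $B\cap\Omega$.

For a small fixed $\mu>0$ and all small $\epsilon$, the function $f=\exp(\mu(|x-x_0|^2-\rho^2)/\epsilon)$ satisfies $\epsilon^2\mathcal Lf\le(1-\vartheta)f$ in $B$. It equals $1$ on $\partial B$. Induction and the maximum principle give $\bar z_{N+k}\le\vartheta^k+f$. For $k\ge\epsilon^{-2}$ this is below $\epsilon^2$ on $B_{\rho/2}(x_0)$.

Thus $A^*\subset\overline D$, and eventually $\bar z_n\le\epsilon^2$ on any compact set disjoint from $A^*$. It remains to prove that $A^*$ is $G$-supported.

*Step 2: a receding barrier.* Suppose $\varphi$ touches $A^*$ at $x_0$ and violates (3). We may take $\varphi$ smooth, with strict maximum $0$. Let $s$ be the signed distance to $\{\varphi=0\}$, with the sign of $\varphi$. Then $\mathcal Ls(x_0)>0$. Choose a small ball $B$ about $x_0$ and constants $\mu,\eta>0$ such that

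$$
\mathcal Ls\ge20\mu\ \text{ on }\overline B,\qquad s\le0\ \text{ on }A^*\cap\overline B,\qquad s\le-4\eta\ \text{ on }A^*\cap\partial B .
$$

Let $q(t)=1/(1+e^{-t})$ and $\Psi(v)=v-v^2(3-2v)$. Then $q''=\Psi(q)$, $\Psi'(q)=1-6q'$ and $|q''|\le q'$. Set

$$
v_k=q\Big(\frac{2\eta-k\mu\epsilon^2-s}{\epsilon}\Big)+\epsilon^2,\qquad0\le k\le k_*=\Big\lceil\frac{3\eta}{\mu\epsilon^2}\Big\rceil .
$$

Evaluate $q$ and $q'$ at the argument appearing in $v_{k+1}$. For small $\epsilon$ we have $0\le v_k-v_{k+1}\le2\mu\epsilon q'$, and therefore

$$
\begin{aligned}
-\epsilon^2\mathcal Lv_{k+1}+v_{k+1}-v_k^2(3-2v_{k+1})
&\ge\epsilon q'(\mathcal Ls-18\mu)+\Psi(q+\epsilon^2)-\Psi(q)\\
&\ge2\mu\epsilon q'+\epsilon^2(1-6q')-C\epsilon^4\ \ge\ 0 .
\end{aligned}
$$

So $v_{k+1}$ is a supersolution of (1) in $B\cap\Omega$ whenever $z\le v_k$ there.

By Step 1 there is $N=O(\epsilon^{-2})$ such that $\bar z_n\le\epsilon^2$ on $\overline B\cap\{s\ge\eta\}$ and on $\partial B\cap\{s\ge-3\eta\}$ for all $n\ge N$. Also $v_0\ge1$ where $s\le\eta$, and $v_k\ge1$ where $s\le-3\eta$. Hence $\bar z_N\le v_0$ on $B$, and $\bar z_{N+k}\le v_k$ on $\partial(B\cap\Omega)$.

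By induction $\bar z_{N+k_*}\le v_{k_*}$ on $B$. Since $\bar z_n$ decreases, eventually $\bar z_n\le2\epsilon^2$ on $B\cap\{s>-\eta/2\}$. This contradicts $x_0\in A^*$. ∎

We next let the canyon become thin. The angle condition in (4) arises from Snell's law across the canyon wall.

**Proposition 2.** *For a thin canyon of contrast $\kappa$, the upper limit $A$ of $A_{G_\sigma}$ as $\sigma\to0$ is contained in $A_\kappa$.*

*Proof.* Integrating (C2) along a normal segment and using (C1) gives

$$
\int_0^{\ell_0}m_\sigma\to\log\frac1\kappa,\qquad\int_{\ell_1}^{\ell_0}m_\sigma\to0\quad(\ell_1>0).\tag{5}
$$

Suppose $\varphi$ touches $A$ at $x_0$, with a strict maximum, and violates (4). Along a sequence $\sigma\to0$ it touches $A_{G_\sigma}$ at points tending to $x_0$. If $x_0\notin\partial Q$, this contradicts (3) by (C1). If $x_0\in\partial Q$ and $\nu_\varphi\cdot\mathbf n>0$, it contradicts (3) by (C2).

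There remains the case $x_0\in\partial Q$ with $-\kappa<\nu_\varphi\cdot\mathbf n\le0$. Normalize $\nabla\varphi(x_0)=e+a\mathbf n$, with $e$ a unit tangent vector. Choose $k\in(-\nu_\varphi\cdot\mathbf n,\kappa)$, and then $\eta>0$ with $k\kappa^{-1-\eta}<1$. For a constant $M>0$ define

$$
c_\sigma(\ell)=k\exp\Big((1+\eta)\int_\ell^{\ell_0}m_\sigma-M\ell\Big),\qquad
\theta_\sigma(\ell)=-\int_0^\ell\Big(\frac{c_\sigma}{\sqrt{1-c_\sigma^2}}+a\Big).
$$

By (5), for small $\sigma$ the function $c_\sigma$ stays below a constant less than $1$ that is independent of $M$. Moreover $\theta_\sigma\to\theta_0$ uniformly, where $\theta_0$ is defined in the same way from $ke^{-M\ell}$. The choice of $k$ gives $\theta_0'(0)<0$. Since $\ell\ge0$ on $A$, the function $\varphi+\theta_0(\ell)$ still has a strict local maximum on $A$ at $x_0$.

Extend $\theta_\sigma$ to a $C^2$ function for $\ell<0$. Along a sequence, $\varphi_\sigma=\varphi+\theta_\sigma(\ell)$ has a local maximum on $A_{G_\sigma}$ at points $x_\sigma\to x_0$. At these points

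$$
\nabla\varphi_\sigma=e-\frac{c_\sigma}{\sqrt{1-c_\sigma^2}}\,\mathbf n+o(1),\qquad\nu_{\varphi_\sigma}\cdot\mathbf n=-c_\sigma+o(1),\qquad c_\sigma\ge k-o(1).
$$

In $D^2\varphi_\sigma=D^2\varphi+\theta_\sigma'D^2\ell+\theta_\sigma''\,\mathbf n\otimes\mathbf n$, the first two terms are bounded independently of $M$. Since $\theta_\sigma''=-c_\sigma'(1-c_\sigma^2)^{-3/2}$, we obtain

$$
H_{\varphi_\sigma}\ge(1-o(1))\big((1+\eta)m_\sigma+M\big)c_\sigma-C_0
$$

with $C_0$ independent of $M$. Together with (C2), this gives

$$
H_{\varphi_\sigma}+\nu_{\varphi_\sigma}\cdot\nabla\log G_\sigma\ge(\eta m_\sigma+M)k-C_0-o(1)(1+m_\sigma).
$$

For $M>C_0/k$ and small $\sigma$ the right side is positive, contradicting (3). ∎

## 5 Pixels Retained by the Algorithm

Since $D$ is Lipschitz, a partition of unity gives a smooth inward vector field $w_D$ such that

$$
\overline B_t\big(x+tw_D(x)\big)\subset D\qquad\text{for all }x\in\overline D\text{ and all small }t>0.\tag{6}
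$$

We use the Modica–Mortola theorem [5] in the following form, for $G\in\mathcal G$.

* **(Γ1)** Fields $v_\epsilon\in H^1_0(\Omega)$ of bounded energy subconverge in $L^1$ to $\chi_F$ for a shape $F$. Along the subsequence, $P_G(F)\le\liminf6E_\epsilon[v_\epsilon]$.
* **(Γ2)** For each shape $M$ there are fields $v_\epsilon\in H^1_0(\Omega)$, vanishing on $Q$, with $v_\epsilon\to\chi_M$ in $L^1$ and $6E_\epsilon[v_\epsilon]\to P_G(M)$.

The usual proofs apply. For (Γ1), extend by zero and use $6E_\epsilon[v]\ge\int G|\nabla(3v^2-2v^3)|$. The penalty term forces $|F\cap Q|=0$. For (Γ2), first replace $M$ by $(I+tw_D)M\Subset D$. Then approximate by smooth sets and insert a truncated logistic profile.

Let $\delta>0$. We call a measurable set $R\subset D$ **$\delta$-protected** for a weight $G$ if there is a shape $M$ with $|R\setminus M|<\delta$ and

$$
P_G(M)<P_G(F)\qquad\text{for every shape }F\text{ with }|R\setminus F|=\delta.\tag{7}
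$$

This is a one-sided form of the energy barrier used by Kohn and Sternberg [6].

**Lemma 3.** *Let $R$ be $\delta$-protected for $G$.*

*(i) Some local minimum $F$ of $P_G$ satisfies $|R\setminus F|<\delta$.*

*(ii) $R$ is $\delta$-protected for all weights sufficiently close to $G$ in the uniform norm. If $G=G^\kappa$ and $G_\sigma$ is a thin canyon of contrast $\kappa$, then $R$ is $\delta$-protected for $G_\sigma$ when $\sigma$ is small.*

*(iii) If $G\in\mathcal G$ and $\epsilon$ is small, then $\int_R(1-z_n)\le\delta$ for all $n$.*

*Proof.* (i) Minimize $P_G$ subject to $|R\setminus F|\le\delta$. By (7), the constraint is not active.

(ii) Otherwise there are weights $G_j$ of the stated kind tending to $G$, and shapes $F_j$, with $|R\setminus F_j|=\delta$ and $P_{G_j}(F_j)\le P_{G_j}(M)\to P_G(M)$. A subsequence converges to a shape $F$ with $P_G(F)\le\liminf P_{G_j}(F_j)$, contradicting (7). For thin canyons, this lower bound holds because $G_\sigma\ge\kappa+(1-\kappa)\phi-o(1)$ for every $\phi\in C_c(\mathbb R^d\setminus Q;[0,1])$.

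(iii) Take $v_\epsilon$ from (Γ2) and put $y_n=T^nv_\epsilon$. Since $v_\epsilon\le z_0$, Lemma 1 gives

$$
y_n\le z_n,\qquad6E_\epsilon[y_n]\le P_G(M)+o(1),\qquad\|y_{n+1}-y_n\|_{L^1}\le C\sqrt\epsilon .
$$

Initially $\int_R(1-y_0)<\delta$. Suppose that $\int_R(1-y_n)$ exceeds $\delta$ for some $n$, along a sequence $\epsilon\to0$. At the first such $n$ it equals $\delta+O(\sqrt\epsilon)$. Applying (Γ1) to these fields gives a shape that contradicts (7). ∎

Proposition 1 and Lemma 3(iii) combine into a single estimate. If $R$ is $\delta$-protected for $G\in\mathcal G$, then for every measurable $S\subset\overline\Omega$,

$$
\operatorname{err}(G,S)\le|A_G\setminus S|+|S\setminus R|+\delta.\tag{8}
$$

We now construct protected sets by calibration. For a locally semiconcave function $u$, the quantities $\nu_u$ and $H_u$ are understood almost everywhere, by Alexandrov's theorem [17].

**Lemma 4.** *Let $t,c>0$, and let $u\ge0$ be Lipschitz on $\mathbb R^d$ with $\{u\le t\}\subset\Omega$. On $V=\{t/8<u<t\}$, suppose that $u$ is locally semiconcave and $|\nabla u|\ge c$ a.e. Assume one of the following.*

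*(a) $G$ is a Lipschitz weight, $\{u\le t\}\subset D$, and $H_u+\nu_u\cdot\nabla\log G\le-c$ a.e. in $V$.*

*(b) $\partial Q$ is smooth, $G=G^\kappa$, $H_u\le-c$ a.e. in $V\cap\{\ell>-c\}$, and $\nu_u\cdot\mathbf n\le-\kappa-c$ a.e. in $V\cap\{|\ell|<c\}$.*

*Then some shape $R\supset\{u\le t/2\}\setminus Q$ is $\delta$-protected for $G$ for all small $\delta$.*

*Proof.* The positive constants $c,C$ may change from line to line.

*Step 1: $\operatorname{div}\nu_u\le H_u$ in the sense of distributions on $V$.* Let $\Phi(p)=p/\sqrt{\eta^2+|p|^2}$. Its Jacobian is bounded and positive definite. For mollifications $u_j$ of $u$, the functions $\operatorname{div}\Phi(\nabla u_j)=D\Phi(\nabla u_j):D^2u_j$ are therefore locally bounded above, uniformly in $j$. They converge a.e. Fatou's lemma gives

$$
\operatorname{div}\Phi(\nabla u)\le D\Phi(\nabla u):D^2u,
$$

where $D^2u\in L^1_{\rm loc}$ is the pointwise Hessian. Let $\eta\to0$, using $|\nabla u|\ge c$ and dominated convergence.

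*Step 2: the calibration.* In case (a) put $Y=G\nu_u$ and $W=0$. In case (b) put $Y=\nu_u$, and choose a smooth field $W$ with $|W|\le\frac{1+\kappa}2$ and $W=-\frac{1+\kappa}2\mathbf n$ on $\partial Q$.

Let $Y_j$ be mollifications of $Y\chi_V$. On the compact set $\{t/4\le u\le3t/4\}\cap\overline D$, for large $j$, we have $\operatorname{div}Y_j\le-c$. On the same set we have $|Y_j|\le G+o(1)$ off $\partial Q$, and in case (b) $-Y_j\cdot\mathbf n\ge\kappa$ on $\partial Q$.

By the coarea formula there is $\tau\in(t/2,3t/4)$ such that $\{u<\tau\}$ has finite perimeter with outer normal $\nu_u$, and a subsequence of $Y_j$ converges to $Y$ in $L^1(\{u=\tau\};\mathcal H^{d-1})$. Put $R=\{u<\tau\}\setminus Q$.

Let $\zeta\in[0,1]$ be a Lipschitz function of $u$, equal to $1$ for $u\le t/4$ and to $0$ for $u\ge t/2$. The fields $X_j=(1-\zeta^2)Y_j+\zeta^2W$ satisfy

$$
\begin{gathered}
|X_j|\le G-c\zeta^2+o(1)\ \text{ on }R^{(1)},\qquad\operatorname{div}X_j\le-c+C\zeta\ \text{ a.e. in }R,\\
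\int_{\partial^*R}\big(G+c\zeta^2-X_j\cdot\nu_R\big)_+\to0 .
\end{gathered}
$$

*Step 3: removing volume costs energy.* Let $F\subset R$ be a shape and put $Z=R\setminus F$. The boundary $\partial^*Z$ consists of a part in $R^{(1)}$ and a part in $\partial^*R$, and $\nu_Z=\nu_R$ on the latter. Apply the divergence theorem to $X_j$ on $Z$ and let $j\to\infty$:

$$
P_G(F)-P_G(R)=\int_{\partial^*Z\cap R^{(1)}}G-\int_{\partial^*Z\cap\partial^*R}G\ \ge\ c\int_{\partial^*Z}\zeta^2+\int_Z(c-C\zeta).
$$

We have $C\zeta\le c/2+C'\zeta^2$. Hölder's inequality and the $BV$ Sobolev inequality for $\zeta^2\chi_Z$ give

$$
\int_Z\zeta^2\le C|Z|^{1/d}\Big(\int_{\partial^*Z}\zeta^2+|Z|\Big).
$$

Hence $P_G(F)-P_G(R)\ge\frac c4|Z|$ when $|Z|$ is small.

*Step 4.* Let $M$ minimize $P_G$ among shapes containing $R$. If $F$ is any shape with $|R\setminus F|=\delta$ small, then (2) and Step 3 give

$$
P_G(F)\ge P_G(F\cup R)+P_G(F\cap R)-P_G(R)\ge P_G(M)+c\delta/4 .\qquad∎
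$$

## 6 Dilation of Supported Sets and Proof of the Selection Theorems

A supported set need not have finite perimeter or interior points, and its defining inequalities are not strict. We improve it by dilation. Balls of variable radius were used for this purpose by Caffarelli [18]. Ours are also off-center. They are the Wulff shapes of the tilted surface tension that absorbs a contact energy, a device used in [19].

Let $A$ be compact, let $r>0$ be a smooth function, and let $w$ be a smooth vector field. Define

$$
B(x,t)=\overline B_{tr(x)}\big(x+tw(x)\big),\qquad A^t=\bigcup_{x\in A}B(x,t).
$$

**Lemma 5.** *Let $t$ be small, and let $\varphi$ touch $A^t$ at $y\in B(x,t)$, where $x\in A$. Put $\nu=\nu_\varphi(y)$. Then $y=x+t(w+r\nu)$, and some $\psi$ touches $A$ at $x$ with $\nu_\psi=\nu+O(t)$ and*

$$
H_\varphi(y)\le b\,H_\psi(x)-t\mathcal B+O(t^2),\qquad b=1+O(t).\tag{9}
$$

*Here, for derivatives $\partial_i$ along some orthonormal basis $e_1,\dots,e_{d-1}$ of $\nu^\perp$,*

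$$
\mathcal B=\sum_i\Big[\partial_{ii}r+\nu\cdot\partial_{ii}w-\frac{(a_i-\bar a)^2}r\Big],\qquad a_i=e_i\cdot\partial_iw,
$$

*and $\bar a$ is the mean of the $a_i$. The functions $r,w$ and their derivatives are evaluated at $x$. The constants depend only on $d$, $\min_Ar$ and the $C^2$ norms of $r,w$ near $A$.*

*Proof.* Put $\rho=tr(x)$. Since $\varphi$ touches the ball $B(x,t)$, the vector $\nu$ is its outer normal at $y$. For the same reason the principal curvatures $k_i$ of the level surface $\Sigma$ of $\varphi$ through $y$ are at most $1/\rho$.

Replace $\varphi$ by its quadratic Taylor polynomial minus a small multiple of $|\cdot-y|^2$. We may thus assume that $\Sigma$ is smooth and $k_i<1/\rho$, at a cost $O(t^2)$ in $H_\varphi$. Let $e_i$ be the principal directions.

The normal map of $\Sigma$ is a local diffeomorphism near $(y,-\rho)$. It defines a smooth signed normal coordinate $s$ near the center $o=y-\rho\nu$, with

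$$
s(o)=-\rho,\qquad\nabla s(o)=\nu,\qquad D^2s(o)=\sum_iK_i\,e_i\otimes e_i,\qquad K_i=\frac{k_i}{1-\rho k_i}.
$$

Set $\psi(x')=s(x'+tw(x'))+tr(x')$. For $x'\in A$ near $x$, move from the center of $B(x',t)$ a distance $tr(x')$ in the direction $\nabla s$. The point reached is close to $y$, lies in $A^t$, and has signed distance $\psi(x')$ from $\Sigma$. Hence $\psi(x')\le0=\psi(x)$.

With $J=I+tDw$, we have at $x$

$$
\nabla\psi=J^T\nu+t\nabla r=\nu+O(t),\qquad D^2\psi=J^TD^2s\,J+t\,(D^2r+\nu\cdot D^2w).
$$

So $\psi$ touches $A$. Let $b_i$ be the length of the projection of $J^Te_i$ onto $\nu_\psi^\perp$. Then $b_i=1+ta_i+O(t^2)$, and

$$
|\nabla\psi|H_\psi=\sum_ib_i^2K_i+t\sum_i(\partial_{ii}r+\nu\cdot\partial_{ii}w)+O(t^2).\tag{10}
$$

The $K_i$ are not bounded, but the following inequality eliminates them. Put $\xi_i=1+\rho K_i>0$. For every real $\gamma$,

$$
\gamma^2K_i+\frac{(1-\gamma)^2}\rho-k_i=\frac{(\gamma\xi_i-1)^2}{\rho\,\xi_i}\ge0 .
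$$

Take $\gamma=b_i/\bar b=1+t(a_i-\bar a)+O(t^2)$, where $\bar b$ is the mean of the $b_i$. Summing over $i$ and using (10) gives (9), with $b=|\nabla\psi|/\bar b^2$. ∎

We apply the lemma to sublevel sets of semiconcave functions $u$. At a point $y$ of twice differentiability with $\nabla u(y)\neq0$, the Taylor polynomial of $u$ minus $\eta|\cdot-y|^2$ touches $\{u\le u(y)\}$ for every $\eta>0$. Upper bounds for $H_\varphi$ therefore pass to $H_u$.

The next proposition is the central step.

**Proposition 3.** *Let $\partial Q$ be smooth and $0<\kappa<\kappa_1<\bar\kappa$. There are a neighborhood $U$ of $A_{\kappa_1}$ and a shape $R\supset U\setminus Q$ that is $\delta$-protected for $G^\kappa$ for all small $\delta$.*

*Proof.* We may assume $A=A_{\kappa_1}\ne\emptyset$. Put $k=(\kappa+\kappa_1)/2$ and $\eta=(\kappa_1-\kappa)/8$. Choose a smooth field $\omega$ with $|\omega|\le k$ and $\omega=k\mathbf n$ near $\partial Q$. We dilate with

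$$
r=e^{M|x|^2},\qquad w=r\omega .
$$

*Step 1: $\mathcal B\ge2$ for large $M$.* Let $p$ and $\omega^\top$ be the projections of $\nabla\log r$ and $\omega$ onto $\nu^\perp$. With $C$ independent of $M$,

$$
\frac1r\sum_i(\partial_{ii}r+\nu\cdot\partial_{ii}w)\ge\big(2M(d-1)+|p|^2\big)(1+\omega\cdot\nu)-C(1+|p|).
$$

The convex function $\sum_i(a_i-\bar a)^2$ attains its maximum over $\{\sum|a_i|\le1\}$ at a vertex, where it equals $\vartheta=\frac{d-2}{d-1}$. Since $a_i/r=(p\cdot e_i)(\omega\cdot e_i)+O(1)$, it follows that

$$
\frac1{r^2}\sum_i(a_i-\bar a)^2\le\vartheta|p|^2|\omega^\top|^2+C(1+|p|).
$$

Write $v=\omega\cdot\nu$, so that $|\omega^\top|^2\le k^2-v^2$. The coefficient of $|p|^2$ in the resulting lower bound for $\mathcal B/r$ is at least $1+v-\vartheta(k^2-v^2)$. If $d\le3$, then $\vartheta\le1/2$ and this is at least $(1-k^2)/2$. In every dimension it is at least $3/4-k^2$.

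As $k<\bar\kappa$, there is thus $c_*>0$, independent of $M$, such that

$$
\mathcal B/r\ge2M(1-k)+c_*|p|^2-C(1+|p|).
$$

Fix $M$ so large that the right side is at least $2$ for all $p$. Since $r\ge1$, we get $\mathcal B\ge2$.

*Step 2: the arrival time.* Let $N_x$ be the gauge of the ball $\overline B_{r(x)}(w(x))$, which contains $0$ in its interior. Put

$$
u(y)=\min_{x\in A}N_x(y-x).
$$

Then $\{u\le t\}=A^t$. The function $u$ is Lipschitz and comparable to $\operatorname{dist}(\cdot,A)$. It is locally semiconcave off $A$, being a minimum of functions with locally uniform $C^2$ bounds.

Let $y\notin A$ be a point of twice differentiability with $u=u(y)$ small, and let $x\in A$ attain the minimum. Write $y=x+ur(\omega+\nu)$ with $|\nu|=1$. Then

$$
\nabla u(y)=\frac{\nu}{r(1+\omega\cdot\nu)} .
$$

So $\nu_u=\nu$, and $|\nabla u|$ is bounded below.

*Step 3: the wall.* If $x$ is near $\partial Q$, then

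$$
\ell(y)=\ell(x)+ur\big(k+\nu\cdot\mathbf n(x)\big)+O(u^2).\tag{11}
$$

Suppose first that $|\ell(y)|\le\eta u$. Since $\ell(x)\ge0$, (11) gives $k+\nu\cdot\mathbf n(y)\le\eta+O(u)$. Hence

$$
\nu_u\cdot\mathbf n\le-\kappa-2\eta\quad\text{at }y .
$$

Suppose next that $\ell(y)\ge-\eta u$. If $x\in\partial Q$, then (11) gives $\nu\cdot\mathbf n(x)\ge-\kappa_1+2\eta$. The function $\psi$ of Lemma 5 then fails the boundary alternative in (4) for the contrast $\kappa_1$. So $H_\psi(x)\le0$, whether or not $x\in\partial Q$. By (9) and Step 1,

$$
H_u(y)\le-2u+O(u^2)\le-u .
$$

For small $t$ we also have $A^t\subset\Omega$, since $A$ lies in the convex hull of $Q$. Thus Lemma 4(b) applies, and we take $U=\{u<t/2\}$. ∎

*Proof of Theorem 2.* Let $\mathcal N$ be the countable set of discontinuities of the monotone function $\kappa\mapsto|A_\kappa|$. Fix $\kappa\in(0,\bar\kappa)\setminus\mathcal N$ and $\delta>0$. Choose $\kappa_1\in(\kappa,\bar\kappa)$ with $|A_\kappa\setminus A_{\kappa_1}|<\delta$.

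Proposition 3 gives a set $R$ with $|A_\kappa\setminus R|<\delta$ that is $\delta'$-protected for $G^\kappa$, for some $\delta'\le\delta$. By Lemma 3(i), there is a local minimum $F$ of $P_\kappa$ with

$$
|A_\kappa\setminus F|<2\delta.\tag{12}
$$

Since $\delta$ is arbitrary, Lemma 2(ii) gives $S_\kappa=A_\kappa$ up to a null set.

By Lemma 3(ii), $R$ is $\delta'$-protected for $G_\sigma$ when $\sigma$ is small. By Proposition 2, $|A_{G_\sigma}\setminus A_\kappa|\to0$. Now (8) gives $\limsup_{\sigma\to0}\operatorname{err}(G_\sigma,S_\kappa)\le2\delta$. ∎

*Proof of Theorem 1.* Let $\mathcal U_\delta$ consist of those $G\in\mathcal G$ for which some set $R$ with $|A_G\setminus R|<\delta$ is $\delta'$-protected, with $\delta'\le\delta$. This set is open by Lemmas 2(i) and 3(ii). If $G\in\bigcap_j\mathcal U_{1/j}$, then Lemmas 2(ii) and 3(i) give $S_G=A_G$, and (8) gives $\operatorname{err}(G,S_G)=0$. By Baire's theorem, it suffices to show that $\mathcal U_\delta$ is dense.

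Fix $G\in\mathcal G$ and put $A=A_G$. If $A$ is empty, then $G\in\mathcal U_\delta$ with $R=\emptyset$. Otherwise, for small $t$ let

$$
u=\operatorname{dist}\big(\cdot,(I+tw_D)A\big).
$$

By (6), $\{u\le t\}\subset D$. For constant $r\in[1/8,1]$, the set $\{u\le rt\}$ is the dilation $A^t$ with $w=w_D$. Lemma 5, inequality (3) and the continuity of $\nabla\log G$ give

$$
H_u+\nu_u\cdot\nabla\log G\le\eta_t\quad\text{a.e. in }\{t/8<u<t\},
$$

for some $\eta_t>0$ with $\eta_t\to0$ as $t\to0$.

Since $|\nabla u|=1$ there, Lemma 4(a) applies to the Lipschitz weight $G\exp(-2\eta_t\min\{u,t\})$. It yields a $\delta'$-protected set $R\supset(I+tw_D)A$ with $\delta'\le\delta$. Let $G_t$ be obtained from this weight by mollifying $\min\{u,t\}$. If the mollification is fine enough, $R$ is $\delta'$-protected for $G_t$ by Lemma 3(ii).

Finally, $\|G_t-G\|_{C^1}\le C\eta_t$. By Lemma 2(i),

$$
|A_{G_t}\setminus R|\le|A_{G_t}\setminus A|+|A\setminus(I+tw_D)A|\to0 .
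$$

Thus $G_t\in\mathcal U_\delta$ for small $t$. ∎

It follows that, for smooth inducers, the contour model and the phase-field model lose their illusions at the same contrast.

**Corollary 1.** *Let $\partial Q$ be smooth. Let $\kappa_*$ be the supremum of those $\kappa\in(0,\bar\kappa)$ with $A_\kappa\neq\emptyset$, or $0$ if there are none. Consider a thin canyon of contrast $\kappa$, with $\sigma$ small and then $\epsilon$ small.*

*(i) If $\kappa<\kappa_*$, then $P_\kappa$ has a nonempty local minimum, and $\int z_n$ has a positive lower bound independent of $n,\epsilon,\sigma$.*

*(ii) If $\kappa_*<\kappa<\bar\kappa$, then $P_\kappa$ has no nonempty local minimum, and $T^nz\to0$ uniformly for every initial field $z$.*

*Proof.* (i) Apply Proposition 3 with $\kappa_1\in(\kappa,\kappa_*)$. Then $|R|>0$, and Lemma 3 applies with a small $\delta<|R|$.

(ii) Here $A_\kappa=\emptyset$, so $S_\kappa=\emptyset$ by Lemma 2, and $A_{G_\sigma}=\emptyset$ for small $\sigma$ by Proposition 2. Proposition 1 gives $T^nz\le\epsilon^2$ on $\overline\Omega$ for large $n$. Conclude with $\sup Tz\le3(\sup z)^2$. ∎

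## 7 Planar Shapes and Examples

In the plane, the hull is usually a single illusory shape with finitely many straight imaginary edges.

**Theorem 3.** *Let $d=2$ and let $\partial Q$ be smooth. For almost every $\kappa\in(0,1)$, the energy $P_\kappa$ has finitely many local minima, and $S_\kappa$ is the greatest of them. It is bounded by arcs of $\partial Q$ and finitely many chords that meet $\partial Q$ with $\nu\cdot\mathbf n=-\kappa$.*

*Proof.* A local minimum $F$ is minimizing in all small balls, and stays away from $\partial\Omega$ by Lemma 2. Its boundary is straight off $Q$.

Near $\partial Q$ we use [19, Theorem 1.10], after flattening the boundary. It states that the closure of $\partial F\setminus Q$ is a $C^{1,1/2}$ manifold with boundary satisfying Young's law, outside a closed $\mathcal H^{d-2}$-null set. For $d=2$ this exceptional set is empty. So the closure of $\partial F\setminus Q$ consists of finitely many disjoint chords, which meet $\partial Q$ only at their ends and at the stated angle.

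Parametrize $\partial Q$ by arclengths $s_1,s_2$ near the two ends of a chord, oriented so that the real contour grows with $s_i$. Let $L(s_1,s_2)$ be the length of the chord. Then $L+\kappa(s_1+s_2)$ has a local minimum, and both tangent vectors point to the outer side of the chord. Hence

$$
L_1=L_2=-\kappa,\qquad L_{11}\ge0,\qquad L_{12}=-(1-\kappa^2)/L .
$$

Among pairs of distinct oriented points of $\partial Q$, these conditions define a set $\mathcal C_\kappa$. It is compact, because $|L_1|\to1$ as the two points merge. It lies in the smooth curve $\mathcal C=\{L_1=L_2,\ L_{11}>L_{12}\}$, which does not depend on $\kappa$.

By Sard's theorem, almost every $\kappa$ is a regular value of $-L_1$ on $\mathcal C$, and then $\mathcal C_\kappa$ is finite. Finitely many chords bound only finitely many shapes. If also $\kappa\notin\mathcal N$, a single local minimum must satisfy (12) for arbitrarily small $\delta$. It equals $S_\kappa$. ∎

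**Example (Full disks).** Let $Q$ consist of disks of small radius $\rho$ centered at the vertices of a regular $N$-gon $\Pi$. Let $\Pi_\kappa$ be obtained by moving each side of $\Pi$ inward by $\kappa\rho$. Then

$$
A_\kappa=\Pi_\kappa\setminus Q^\circ\quad\text{for }\kappa<\cos(\pi/N),\qquad A_\kappa=\emptyset\quad\text{for }\kappa>\cos(\pi/N).
$$

To see this, let $\nu$ be the outer normal of a side, and maximize $\nu\cdot x+\eta|x|^2$ on $A_\kappa$. By (4), the maximum is attained on a circle, at a point where $\nu\cdot\mathbf n\le-\kappa+O(\eta)$. Letting $\eta\to0$ gives $A_\kappa\subset\Pi_\kappa$.

The vertices of $\Pi_\kappa$ lie at distance $\kappa\rho/\cos(\pi/N)$ from the centers. If $\kappa>\cos(\pi/N)$, then $\Pi_\kappa$ misses $Q$, whereas a nonempty $\kappa$-supported set must meet $\partial Q$.

If $\kappa<\cos(\pi/N)$, then $\Pi_\kappa\setminus Q^\circ$ satisfies $H_\varphi\le0$ along its segments and concave arcs. At a junction, a touching normal has the form $a\nu-b\mathbf n$ with $a,b\ge0$ and $a+b\ge1$. Its product with $\mathbf n$ is $-a\kappa-b\le-\kappa$. So this set is $\kappa$-supported.

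In particular, for $\kappa<1/2$ the algorithm finds a truncated triangle among three *full* disks. It does not need the mouths of Kanizsa's inducers.

The last example shows that Theorem 2 cannot be extended to piecewise smooth inducers. Fix a smooth nondecreasing $\gamma:[0,\infty)\to[0,1]$ with $\gamma=0$ near $0$, $\gamma=1$ on $[1,\infty)$ and $\gamma'(1/2)>0$. Put

$$
G_\sigma=\kappa+(1-\kappa)\,\gamma\big(\operatorname{dist}(x,Q)/\sigma\big).
$$

For smooth $\partial Q$ this is a thin canyon.

**Theorem 4.** *For every compact interval $I\subset(0,1)$ there are a piecewise smooth planar configuration $Q$ and a regular polygon $\Pi$ with the following property. For all $\kappa\in I$, the energy $P_\kappa$ has no nonempty local minimum, and yet*

$$
\lim_{\sigma\to0}\ \limsup_{\epsilon\to0}\ \sup_n\int_\Pi(1-z_n)\,dx=0 .
$$

*Proof.* Let $v_1,\dots,v_N$ be the vertices of a regular polygon $\Pi$ inscribed in the unit circle. Let $Q$ be the union of the drops

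$$
Q_j=\operatorname{conv}\big(\{v_j\}\cup\overline B_a(2v_j)\big),
$$

whose tips point to the center. We choose $N$ below. We then choose $a<\min(\frac12,\min I)$ so small that the drops are disjoint.

*There is no nonempty local minimum.* At a point $x\ne v_j$ of $\partial Q_j$ we have $\mathbf n\cdot x=2\,\mathbf n\cdot v_j+a\ge\mathbf n\cdot v_j$. This gives $\mathbf n\cdot x\ge-a$.

Let $F$ be a nonempty local minimum, and let $x$ be a point of its support farthest from $0$. The proof of Lemma 2(ii) is local and uses only the continuity of $\mathbf n$. If $|x|>1$, it therefore gives (4) for $\varphi=|\cdot|$, which is impossible because $a<\kappa$. So $F$ lies in the unit disk, which meets $Q$ only at the tips. Then $P_\kappa(sF)=sP_\kappa(F)$ for $0<s<1$, contradicting local minimality.

*The polygon is retained.* Fix $\rho$ with $\rho(1-\kappa)\gamma'(1/2)\ge3$ for all $\kappa\in I$. Let $K$ be the convex hull of the disks of radius $\rho\sigma$ centered at the points $(1-(\rho+\frac12)\sigma)v_j$.

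On the $j$th circular arc of $\partial K$ we have $x=v_j-\frac\sigma2v_j+O(\sigma/N)$ and $\nu=v_j+O(1/N)$. For large $N$ and small $\sigma$ the nearest point of $Q$ is $v_j$, and the curvature $H$ of $\partial K$ satisfies

$$
H+\nu\cdot\nabla\log G_\sigma\le\frac1{\rho\sigma}-\frac2{\rho\sigma}<0 .
$$

Take $N$ so large that also $(\rho+\frac12)\cos(\pi/N)>\rho$. Then the two drops adjacent to a straight side of $K$ lie strictly beyond the line of that side. No other drop is within distance $\sigma$ of the side. Hence $\nu\cdot\nabla G_\sigma\le0$ there.

Replace each straight side by a slightly concave circular arc tangent to the two disks. The preceding inequalities persist. We obtain a $C^{1,1}$ set $K'\Subset D$ on whose boundary $H+\nu\cdot\nabla\log G_\sigma$ is bounded above by a negative constant.

Apply Lemma 4(a), with $u$ the distance to the inner parallel set of $K'$ at a small depth $t$. The resulting protected set $R$ can be arranged to satisfy $|\Pi\setminus R|=O(\sigma)$. Lemma 3(iii), with $\delta\le\sigma$, completes the proof. ∎

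## 8 Conclusion

Under the hypotheses of Theorems 1 and 2, the null hypothesis of Jung and Shen survives, up to a null set, exactly on the union of the local minima of the contour energy. This illusory hull is also the largest closed set satisfying the local inequality (3) or (4). For smooth planar inducers and almost every contrast, it is the greatest illusory shape of the VIC model.

The results have several limitations. They concern the iteration in continuous space. The interface width tends to zero before the canyon width, so the regime $\epsilon\sim\sigma$ is not covered. For an individual $G$ outside the generic set, we have only the two-sided estimate (8). In dimension $d\ge4$ we have not treated contrasts $\kappa\ge\sqrt3/2$. Finally, Theorem 4 shows that a thin canyon around a sharp corner can hold a shape that the VIC energy does not detect. A general description of the thin-canyon limit with corners remains open.
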